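# Global convergence of a randomly perturbed infomax flow with a fixed nonlinearity for convolutive mixtures

Claude

*Autonomous unpublished manuscript*

We study the averaged natural gradient infomax equation, with doubly infinite filters and a fixed nonlinearity. The data are mixtures, through a bounded and boundedly invertible channel, of any number of independent, temporally i.i.d., symmetric sources with finite moments. The equation is started from a random filter with $n$ independent frequency bands and then receives one small random kick per source. These perturbations do not depend on the data. Suppose that the classical local stability index of each source stays positive under rescaling and added Gaussian noise, and that a matching kurtosis condition holds. We prove that, for small and widely spaced kicks, the solution enters and remains in any prescribed mean square neighborhood of a demixing filter with probability $1-O(1/n)$. If the inverse channel has summable taps, one truncation then gives exact exponential convergence. The hypothesis holds for the tanh nonlinearity with all non-Gaussian scale mixtures of Gaussians that have finite moments. Nothing is assumed about the other equilibria. The constants are not explicit.

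AMS SUBJECT CLASSIFICATIONS: 94A12, 37N40, 62L20.

KEYWORDS AND PHRASES: Convolutive blind source separation, infomax, random perturbation, mean field limit.

## 1. Introduction

In convolutive blind source separation, $d$ sensors record filtered sums of $d$ independent signals, and the mixing must be undone from the recordings alone. The observations are $x(p)=\sum_m A[m]s(p-m)$. We identify a filter with real taps $A[m]$ with its frequency response $A(\omega)=\sum_mA[m]e^{-im\omega}$, and write $x=As$. A filter $W$ is *demixing* if the components of $y=Wx$ are the sources, up to order, nonzero scale factors and delays. The infomax principle [2] seeks $W$ by maximizing
$$\frac1{2\pi}\int_{-\pi}^{\pi}\log|\det W(\omega)|\,d\omega-\sum_{i=1}^dE\,F(y_i(0)),$$
where $e^{-F}$ is proportional to a hypothetical source density. With $f=F'$ acting componentwise, the natural gradient rule of Amari, Douglas, Cichocki and Yang [1] has the averaged equation
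$$\dot W=(I-R(W))W,\qquad R(W)[m]=E[f(y(p))\,y(p-m)^T].\tag{1.1}$$

Behavior near a demixing solution is well understood, especially for instantaneous mixtures [6, 9]. Global results are more restricted. Cheung and Xu [7] treated two instantaneously mixed sources under cubic nonlinearity. The fourth power contrast on the orthogonal group has no spurious local maxima [5, 12]. On the other hand, Ge and Ma [10] exhibited spurious maxima of the likelihood even when the kurtosis signs are matched.

For convolutive mixtures, global results are known for a single output [4, 15, 17] and for deflation, which removes one source at a time from the data [19]. They do not cover (1.1), whose determinant term couples all outputs at every frequency. Implementations of (1.1) are discussed in [8]. We know of no published global convergence theorem for (1.1) with a fixed nonlinearity.

He and Xin [11], following [13], added intermittent random kicks to the instantaneous algorithm. Their theorem concerns convergence to the set of equilibria, separating or not. They left open the choice of noise, the rate of convergence, and convolutive mixtures.

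Here we find a noise that steers (1.1) to a demixing filter for every boundedly invertible channel, under a one-dimensional condition on $f$ and each source. The idea is to make the reverberation worse first. A long random filter makes all outputs nearly Gaussian. After a small kick to one row, a single tap of that row outgrows the others, and the output stays close to one source plus Gaussian noise until the noise disappears. This picture is the Bussgang approximation of blind equalization [3]. Our perturbation makes it asymptotically exact, so the remaining equilibria need not be classified. The sources appear one at a time, as in deflation, but the learning rule and the data are unchanged.

Section 2 states the algorithm and the theorems. Section 3 derives a mean field limit, and Section 4 studies its partially separated equilibria. Convergence is proved in Section 5. Section 6 checks the hypothesis for standard sources and nonlinearities.

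## 2. The randomly perturbed algorithm

We write $|\cdot|$ for the Frobenius norm, $\|\cdot\|_p$ for $L^p$ norms with respect to normalized measures, and $|\cdot|_p$ for $\ell^p$ norms of sequences. The letter $g$ denotes a standard Gaussian independent of the sources. We assume:

**(A1)** $\|A\|_\infty$ and $\|A^{-1}\|_\infty$ are finite.

**(A2)** The real variables $s_j(p)$ are independent. The law of $s_j(p)$ depends only on $j$, is symmetric, has variance 1, and has finite moments of all orders.

**(A3)** $f$ is smooth and odd, $f'(u)>0$ for $u\ne0$, and each derivative of $f$ has polynomial growth. We take $F(0)=0$.

There are unique $c_j,\rho>0$ with $E[c_js_jf(c_js_j)]=1$ and $E[\rho gf(\rho g)]=1$. Define
$$B_j(\beta,\sigma)=\beta\,Ef'(\beta s_j+\sigma g)-E[s_jf(\beta s_j+\sigma g)],\qquad \gamma_j=-\tfrac16(Es_j^4-3)\,Ef'''(\rho g).$$

**(A4)** For every $j$, we have $\gamma_j>0$, and $B_j(\beta,\sigma)>0$ for all $\beta>0$, $\sigma\ge0$.

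For $y=c_js_j$, the number $c_jB_j(c_j,0)$ is the classical stability index $Ef'(y)Ey^2-E[f(y)y]$ of [6]. The number $\gamma_j$ is the coefficient of $\beta^3$ in $B_j(\beta,\rho)$, and its positivity is a kurtosis sign condition.

Let $\mu$ be the uniform law on complex $d\times d$ matrices with singular values in $[1,2]$. It is absolutely continuous, has mean zero, and is invariant under conjugation and under left multiplication by unitary matrices. To form a *scrambler*, divide $(0,\pi)$ into $n$ equal bands, assign an independent $\mu$-distributed value $Q(\omega)$ to each band, and put $Q(-\omega)=\overline{Q(\omega)}$.

Let $Q_0,\dots,Q_d$ be scramblers. Let $\chi_1,\dots,\chi_d$ be $1\times d$ filters whose entries at lag $m$ are uniform on $[-2^{-|m|},2^{-|m|}]$. All these choices are independent. The perturbed algorithm is
$$\begin{aligned}W(0)&=Q_0,\\ \dot W&=(I-R(W))W,&&t\notin\{T,2T,\dots,dT\},\\ W(kT)&=W(kT-)+b_k(Q_k+e_k\chi_k),&&k=1,\dots,d,\end{aligned}\tag{2.1}$$
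where $e_k$ is the $k$th coordinate column.

**Theorem 2.1.** *Assume (A1)–(A4). For almost every $\chi=(\chi_1,\dots,\chi_d)$ there are a demixing filter $W_*$ and $b_*>0$ with the following property. For all $b_1,\dots,b_d\in(0,b_*]$ there is $T_*$ such that, for every $T\ge T_*$ and $\delta>0$,*
$$\mathbb P\Big(\sup_{t\ge t_\delta}\|W(t)-W_*\|_2>\delta\ \Big|\ \chi\Big)\le \frac Cn,$$
*where $t_\delta$ and $C$ are finite and independent of $n$.*

**Theorem 2.2.** *In the setting of Theorem 2.1, suppose that $A^{-1}$ has summable taps. For every sufficiently large $L$ there are $t_L$ and $C$, independent of $n$, with the following property. Delete the taps of $W(t_L)$ with $|m|>L$ and resume (1.1). Then, with conditional probability at least $1-C/n$, $\|W(t)-W_*\|_\infty\to0$ exponentially fast.*

The limit $W_*$ is explicit. Choose $(j_k,m_k)$ successively to maximize
$$\gamma_j\big((\chi_kA)_j[m]\big)^2,\qquad j\notin\{j_1,\dots,j_{k-1}\},\quad m\in\mathbb Z.\tag{2.2}$$
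A tie between two indices is a linear equation for $\chi_k$. Its coefficients are the taps of $A(\sqrt{\gamma_j}e^{im\omega}e_j\pm\sqrt{\gamma_{j'}}e^{im'\omega}e_{j'})$, which is nonzero by (A1). Hence almost surely there are no ties. The taps of $\chi_kA$ tend to zero, so the maximum is positive and is separated from the other values.

Fix such a $\chi$. By relabeling, delaying and changing the signs of the sources, we arrange that $j_k=k$, $m_k=0$ and $(\chi_kA)_k[0]>0$. We shall prove the theorems with
$$W_*=\operatorname{diag}(c_1,\dots,c_d)A^{-1}.$$

## 3. The mean field limit

For $a=(j,m)$ put $s_a=s_j(-m)$. For a real sequence $v$ and a number $q\ge|v|_2^2$, define
$$y=\sum_av_as_a+(q-|v|_2^2)^{1/2}g,$$
$$\phi(v,q)=EF(y),\qquad\alpha(v,q)=Ef'(y),\qquad N_a(v,q)=\alpha v_a-E[s_af(y)].$$

**Lemma 3.1.** *The following hold on each convex set $\{|v|_2^2\le q\le q_+\}$.*

*(i) $d\phi=\frac12\alpha\,dq-\sum_aN_a\,dv_a$.*

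*(ii) $N_a=\theta_a(v,q)v_a^3$, where the $\theta_a$ are uniformly bounded and $\theta_{(j,m)}(0,\rho^2)=\gamma_j$.*

*(iii) The functions $\phi,\alpha,\theta_a$, and the $\ell^1$-valued function $N$, are uniformly Lipschitz for the distance $|v-v'|_\infty+|q-q'|$.*

*(iv) Setting a part $v'$ of $v$ to zero, at fixed $q$, changes $\phi$ and $\alpha$ by $O(|v'|_2^4)$, and changes $N$ by $O(|v'|_2^3)$ in $\ell^1$.*

*Proof.* We use the expansion behind Lindeberg's method. Let $h$ be smooth with derivatives of polynomial growth. Differentiation and the heat equation give, along segments,
$$d\,Eh(y)=\tfrac12Eh''(y)\,dq-\sum_a\big(v_aEh''(y)-E[s_ah'(y)]\big)dv_a.$$
Taylor's formula in $v_as_a$, with $Es_a=Es_a^3=0$, shows that the bracket equals
$$v_a^3\int_0^1E\big[(us_a^2-\tfrac12u^2s_a^4)\,h^{(4)}(y-uv_as_a)\big]du.$$
Taking $h=F$ proves (i) and (ii). Taking $h=F$ and $h=f'$ shows that the $v_a$-derivatives of $\phi$ and $\alpha$ are $O(|v_a|^3)$. Now apply the same formulas to $\theta_a$, conditionally on $s_a$. Its derivative in $v_b$ is $O(|v_b|^3)$ for $b\ne a$, and its derivatives in $v_a$ and $q$ are bounded. Since $\sum|v_a|^3$ is bounded and $\sum|v_a^3-v_a'^3|\le C|v-v'|_\infty$, integration gives (iii) and (iv). □

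Let $\Xi$ be a probability space. A *state* is a bounded matrix function $V(\omega,\xi)$, $\xi\in\Xi$, with bounded inverse and $V(-\omega,\xi)=\overline{V(\omega,\xi)}$. Let $\langle\cdot\rangle$ denote the average over $(\omega,\xi)$. The *taps* and the *power* of row $i$ are
$$v_{i,(j,m)}=\langle V_{ij}e^{im\omega}\rangle,\qquad q_i=\langle|V_i|^2\rangle\ge|v_i|_2^2.$$
The *drive* of $V$ is $D=(\alpha,N)$. Here $\alpha=\operatorname{diag}\alpha(v_i,q_i)$, and $N(\omega)$ is the filter whose $i$th row has taps $N(v_i,q_i)$. Drives are compared in the supremum norm. The mean field equation is
$$\dot V=G_D(V)V,\qquad G_D(X)=I-(\alpha X-N)X^*.\tag{3.1}$$

If $\Xi$ is a point and $V=WA$, then $\alpha V-N$ has taps $E[f(y(0))s(-m)^T]$, and $R(W)=(\alpha V-N)V^*$. Thus (3.1) contains (1.1). When the drive is prescribed and $X$ is a single matrix, we call $\dot X=G_{D(t)}(X)X$ the *particle equation*. We abbreviate $G=G_D(V)$ and set
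$$J(V)=\langle\log|\det V|\rangle-\sum_i\phi(v_i,q_i),\qquad\psi(v,q)=\tfrac12\log q-\phi(v,q).$$

Gaussian integration by parts gives
$$\langle G_{ii}\rangle=1-E[y_if(y_i)],\tag{3.2}$$
where $y_i$ is formed from $(v_i,q_i)$. Next put $\hat V=\operatorname{diag}(q_i^{-1/2})V$, so that $\langle|\hat V|^2\rangle=d$. Applying $\frac12(\sigma^2-1)-\log\sigma\ge\frac12(\sigma-1)^2$ to its singular values gives
$$\sum_i\psi(v_i,q_i)-J(V)\ge\tfrac12\|\operatorname{dist}(\hat V,U(d))\|_2^2.\tag{3.3}$$

**Lemma 3.2.** *Solutions of (3.1) exist for all $t\ge0$ and satisfy $\dot J=\|G\|_2^2$. The norms $\|V(t)^{\pm1}\|_\infty$ are bounded in terms of their initial values, uniformly in $t$ and $\Xi$. Two solutions with such bounds satisfy $\|V(t)-V'(t)\|_2\le e^{Ct}\|V(0)-V'(0)\|_2$.*

*Proof.* By Lemma 3.1(iii), on $L^\infty$-bounded sets the vector field is Lipschitz in both $L^\infty$ and $L^2$. Lemma 3.1(i) gives $\dot J=\|G\|_2^2$.

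We have $Ey^4\le Cq^2$ and $F(u)\ge\max(0,c|u|-C)$. Hence $\psi$ is bounded above and tends to $-\infty$, uniformly in $v$, as $q\to0$ or $q\to\infty$. By (3.3), each $q_i$ stays in a compact subset of $(0,\infty)$. The drive is therefore bounded, and the Paley–Zygmund inequality gives $\alpha_i\ge c>0$. For a particle $X$ and $Y=(X^*)^{-1}$,
$$\tfrac12\tfrac d{dt}|X|^2\le|X|^2-c|X|^4+C|X|^3,\qquad \tfrac12\tfrac d{dt}|Y|^2=-|Y|^2+\operatorname{Re}\operatorname{tr}\big((\alpha X-N)^*Y\big).$$
These bound first $X$ and then $Y$. Gronwall's inequality gives the last assertion. □

The last two differential inequalities also apply to any prescribed drive with the same bounds.

Call a state *$k$-symmetric* if, for almost every $\omega$, the law of $V(\omega,\cdot)$ is invariant under left multiplication by $I_k\oplus U(d-k)$. For $i>k$ such a state has $v_i=0$, $N_i=0$ and a common $\alpha_i$. This symmetry is preserved by (3.1). Indeed, replace the drive in these rows by $N_i=0$ and $\alpha_i=\alpha(0,\bar q)$, where $\bar q$ is their mean power. The modified flow commutes with the group, so its solution stays symmetric and hence solves (3.1).

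Call a state *diffuse* if the law of $V(\omega,\cdot)$ is absolutely continuous for almost every $\omega$. This is preserved because particle flows are local diffeomorphisms. By uniqueness, the laws at time $t$ depend only on the laws at time 0.

Now let $\xi=(\xi_0,\dots,\xi_d)$ have law $\mu^{d+1}$, with $\xi_k$ read as $\bar\xi_k$ when $\omega<0$. Define the *mean field solution* by (3.1) and
$$V(0)=\xi_0A,\qquad V(kT)=V(kT-)+b_k(\xi_k+e_k\chi_k)A.\tag{3.4}$$
Write $V^n=WA$ for the solution of (2.1). If $b_*$ is small, induction over the kicks and Lemma 3.2 bound $V^{\pm1}$ and $(V^n)^{\pm1}$ by a constant independent of $t$, $T$, $n$ and the $b_k$.

**Lemma 3.3.** *For each fixed $t$, constant matrix $S$ and $\eta>0$,*
$$\mathbb P\big(\|V^n(t)-S\|_2>\|V(t)-S\|_2+\eta\ \big|\ \chi\big)\le C/n.$$

*Proof.* We use the coupling method of propagation of chaos [18]. Put $\xi^n(\omega)=(Q_0(|\omega|),\dots,Q_d(|\omega|))$. Let $h(\omega,\xi)$ be bounded with mean zero in $\xi$, and let $h_n(\omega)=h(\omega,\xi^n(\omega))$.

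The sum $\sum_m|h_n[m]|^4$ is the average of $h_n(\omega_1)\overline{h_n(\omega_2)}h_n(\omega_3)\overline{h_n(\omega_4)}$ over $\omega_1+\omega_3=\omega_2+\omega_4$ modulo $2\pi$. The four frequencies are pairwise independent. The expectation of the product vanishes unless $|\omega_1|$ shares a band with another $|\omega_i|$. Thus
$$E\sup_m|h_n[m]|^4\le3\|h\|_\infty^4/n.\tag{3.5}$$

The filter $\bar V^n(t,\omega)=V(t,\omega,\xi^n(\omega))$ has the same initial value and kicks as $V^n$. It solves the particle equation with the mean field drive $D(t)$. By (3.5) and Lemma 3.1(iii), its own drive differs from $D(t)$ by an amount $\epsilon_n(t)$ with $E\epsilon_n(t)^4\le C/n$. Gronwall's inequality gives $\|V^n(t)-\bar V^n(t)\|_\infty\le C\int_0^t\epsilon_n$. Apply (3.5) also to the centered function $|V(t)-S|^2$, and conclude by Markov's inequality. □

## 4. Analytical structure of the partially separated equilibria

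For $0\le k\le d$ define
$$\mathcal M_k=\{X_U=\operatorname{diag}(c_1,\dots,c_k)\oplus\rho U:\ U\in U(d-k)\},\qquad\operatorname{dist}_k(V)=\|\operatorname{dist}(V,\mathcal M_k)\|_2.$$
A *level $k$ equilibrium* is a $k$-symmetric state with values in $\mathcal M_k$. Its factor $U$ is Haar distributed at almost every frequency. Denote its likelihood by $J_k$ and its drive by $D^0=(\alpha^0,N^0)$. With $S=\operatorname{diag}(c_1,\dots,c_k,\rho,\dots,\rho)$,
$$N^0=\operatorname{diag}(B_1(c_1,0),\dots,B_k(c_k,0),0,\dots,0),\qquad\alpha^0S^2=I+N^0S.\tag{4.1}$$

### 4.1. Linearization

Let $\mathcal N_k$ be the real space of matrices whose lower right $(d-k)\times(d-k)$ block is Hermitian. Near $\mathcal M_k$ we use smooth coordinates $X=(I+Z)X_U$ with $Z\in\mathcal N_k$. The particle equation becomes
$$\dot Z+(I+Z)\Omega=G(I+Z),\qquad\Omega=0\oplus\dot UU^*.\tag{4.2}$$
By (4.1),
$$G_{D^0}((I+Z)X_U)=\mathcal L_0Z+O(|Z|^2),\qquad\mathcal L_0Z=-\alpha^0ZS^2-Z^*.\tag{4.3}$$

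The operator $\mathcal L_0$ is self-adjoint and negative definite on $\mathcal N_k$. It equals $-2$ on the Hermitian block. On any other pair $(Z_{il},\bar Z_{li})$ it acts by
$$-\begin{pmatrix}\alpha^0_iS_{ll}^2&1\\1&\alpha^0_lS_{ii}^2\end{pmatrix},$$
and the determinant of this matrix is positive by (4.1) and (A4).

**Lemma 4.1.** *Let a state have values close to $\mathcal M_k$. Put $w^2=\sum_{i>k}|v_i|_2^2$, and let $N'$ be $N$ with its first $k$ rows set to zero. Then $D-D^0=O(\|Z\|_2+w^3)$, and pointwise*
$$G=\mathcal LZ+N'X_U^*+O(|Z|^2+\|Z\|_2^2+w^4).$$
*Here $\mathcal L$ is a fixed operator on $\mathcal N_k$-valued functions. For some $\kappa>0$ it satisfies $\|e^{t\mathcal L}Z\|_\infty\le Ce^{-2\kappa t}\|Z\|_\infty$ and $\|\mathcal LZ\|_2\ge\kappa\|Z\|_2$.*

*Proof.* The numbers $\bar z_i=\langle Z_{ii}\rangle$ are real. For $l\le k$, the tap $\beta_l=v_{l,(l,0)}$ equals $c_l(1+\bar z_l)$, and $q_l-\beta_l^2=O(\|Z\|_2^2)$. By Lemma 3.1, $\alpha_l$ and $N_l$ are within $O(\|Z\|_2^2)$ of $Ef'(\beta_ls_l)$ and $B_l(\beta_l,0)e_l^T$. For $i>k$ we have
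$$q_i=\rho^2(1+2\bar z_i)+O(\|Z\|_2^2),\qquad\alpha_i=\alpha(0,q_i)+O(w^4),\qquad N_i=O(w^3).$$
Together with (4.3), this gives both expansions, with $\mathcal LZ=\mathcal L_0Z-\operatorname{diag}(\vartheta_i\bar z_i)$ for real constants $\vartheta_i$.

The constant real diagonal matrices and the functions with all $\bar z_i=0$ form orthogonal complementary invariant subspaces. On the second, $\mathcal L=\mathcal L_0$. On the first, (3.2) shows that the eigenvalues are $-E[y_if(y_i)+y_i^2f'(y_i)]<0$. □

### 4.2. Stability and attraction in mean square

In the next two lemmas we fix a bound for $\|V(t)^{\pm1}\|_\infty$. The constants depend on this bound but not on $\Xi$.

**Lemma 4.2.** *For every $\epsilon>0$ there is $\eta>0$ such that a $k$-symmetric solution with $\operatorname{dist}_k(V(0))\le\eta$ satisfies $\operatorname{dist}_k(V(t))\le\epsilon$ for all $t\ge0$.*

*Proof.* Suppose that $\operatorname{dist}_k(V)$ is small. For $l\le k$ put $r_l=q_l-\beta_l^2$. Lemma 3.1 gives
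$$\psi(v_l,q_l)=\log\beta_l-EF(\beta_ls_l)-\tfrac12\big(Ef'(\beta_ls_l)-\beta_l^{-2}\big)r_l+O(r_l^2).$$
The first two terms together are strictly concave, with maximum at $c_l$. The coefficient of $r_l$ is negative by (4.1). Hence $\psi(v_l,q_l)$ lies below its equilibrium value by at least $c\|V_l-c_le_l^T\|_2^2$. Likewise $\psi(0,q_i)\le\psi(0,\rho^2)-c(q_i-\rho^2)^2$ for $i>k$.

A nearly unitary matrix whose first $k$ rows are near $e_1^T,\dots,e_k^T$ is comparably near $I_k\oplus U(d-k)$. Thus (3.3) and Lipschitz continuity give
$$c\operatorname{dist}_k(V)^2\le J_k-J(V)\le C\operatorname{dist}_k(V).$$
Since $J$ is nondecreasing, the lemma follows. □

Closeness in mean square allows a small fraction of the particles to lie near saddle points. We show that these particles leave, by a time-dependent form of the stable manifold argument used in [14].

**Lemma 4.3.** *There is $\eta_*>0$ such that a diffuse $k$-symmetric solution with $\operatorname{dist}_k(V(0))\le\eta_*$ satisfies $\operatorname{dist}_k(V(t))\to0$. For $k=0$, no smallness is needed.*

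*Proof.* We always have $\int_0^\infty\|G\|_2^2\,dt<\infty$. If $k=0$, then $G=I-\alpha VV^*$ with scalar $\alpha$. Along times at which $\|G\|_2\to0$, (3.2) gives $q_i\to\rho^2$, and so $\operatorname{dist}_0\to0$. Lemma 4.2 completes this case.

For general $k$, we first describe the zeros of $G_{D^0}$. With $\check X=(\alpha^0)^{1/2}X$ and $\check N=(\alpha^0)^{-1/2}N^0$, they satisfy $\check X-\check N=(\check X^*)^{-1}$. A singular value decomposition $\check X=P\Sigma P'$ gives $\check N=P(\Sigma-\Sigma^{-1})P'$. Hence only finitely many $\Sigma$ occur. If $\Sigma\ge I$, this is a singular value decomposition of $\check N$, which forces $X\in\mathcal M_k$. The other zeros form a compact set $\mathcal B$ disjoint from $\mathcal M_k$.

The field $G_{D^0}$ is the relative gradient of $\log|\det X|-\frac12|\check X|^2+\operatorname{Re}\operatorname{tr}\check N^*\check X$. Let $H_X$ be the Hessian of this function in the variable $Z$ of $(I+Z)X$, at $Z=0$. At a zero, its quadratic form in the direction $d\check X=PKP'$ is
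$$-\operatorname{Re}\operatorname{tr}\big((K\Sigma^{-1})^2\big)-|K|^2.$$
On $\mathcal B$ some $\Sigma_{ll}<1$, and the form is positive at $K=ie_le_l^T$. There are finitely many such forms, and the changes of variable have bounded condition numbers. Therefore, for some $\kappa_1>0$ and all $X$ near $\mathcal B$, the spectrum of $H_X$ avoids $(\kappa_1,3\kappa_1)$ and meets $[3\kappa_1,\infty)$.

By Lemma 4.2 we may assume $|D(t)-D^0|\le\epsilon$ for all $t$, with $\epsilon$ small. For almost every particle, $G$ is square integrable and Lipschitz in time, so $G\to0$. From some integer time $t_0$ onward, the particle has $|G|\le\epsilon$ and stays in a small neighborhood of either $\mathcal M_k$ or $\mathcal B$.

Fix $\omega$ and $t_0$, and let $X,X'$ be two such particles near $\mathcal B$. Put $Z=X'X^{-1}-I$. Then $\dot Z=G'-G+G'Z-ZG$, and both $\dot Z$ and $G'-G$ equal
$$H_XZ+O((\epsilon+|Z|)|Z|).$$
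Split $Z=Z_++Z_-$, where $Z_+$ is the spectral component of $H_X$ for $[3\kappa_1,\infty)$. The spectral projection has time derivative $O(\epsilon)$. Choose $r$ small and then $\epsilon\ll r$. While $|Z|\le r$ and $|Z_+|\ge|Z_-|$,
$$\tfrac d{dt}|Z_+|\ge\tfrac52\kappa_1|Z_+|,\qquad\tfrac d{dt}|Z_-|\le\tfrac32\kappa_1|Z_+|.$$
A nonzero $Z$ in this cone therefore remains in it until $|Z|=r$. At that time $|G'-G|\ge\kappa_1r>2\epsilon$, which is impossible.

Thus the set of positions $X(t_0)$ of these particles misses a truncated solid cone at each of its points. It has no Lebesgue density point, so it is null. Since the state is diffuse, almost every particle eventually stays near $\mathcal M_k$.

At time $t$, replace by $S$ the values of $V$ that are not near $\mathcal M_k$. This changes $V$ by $o(1)$ in $L^2$, and the new state has $w=o(1)$. Lemma 4.1 gives $\operatorname{dist}_k(V(t))\le C\|G(t)\|_2+o(1)$. The lower limit is zero, and Lemma 4.2 finishes the proof. □

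## 5. Analysis of convergence

### 5.1. An invariant sector

The following property will keep the particles away from the wrong sign while a new source is extracted.

**Lemma 5.1.** *Let an $r\times r$ matrix $X$ solve the particle equation with continuous drive*
$$\alpha=\operatorname{diag}(\alpha_1,\alpha_2,\dots,\alpha_2),\qquad N=\lambda e_1e_1^T,\qquad\alpha_1,\alpha_2>0,\quad\lambda\ge0.$$
*Let $X(0)=\rho U$, with $U$ unitary and $U_{11}\notin\mathbb R$. Then $|\arg X_{11}(t)|\le|\arg U_{11}|$ whenever $X_{11}(t)\ne0$.*

*Proof.* The equation commutes with $1\oplus U(r-1)$ on both sides and preserves block diagonal form. By the cosine-sine decomposition we may take $r=2$. If $r=1$, adjoin a decoupled row.

Put $Y=(X^*)^{-1}$. The Cayley–Hamilton theorem gives $XX^*X=|X|^2X-|\det X|^2Y$. Hence
$$\begin{aligned}\dot X_{11}&=(1-\alpha_1|X|^2)X_{11}+\alpha_1|\det X|^2Y_{11}+\lambda(|X_{11}|^2+|X_{21}|^2),\\ \dot Y_{11}&=\big(-1+(\alpha_1-\alpha_2)(XX^*)_{11}-\lambda X_{11}\big)Y_{11}+\alpha_2X_{11}.\end{aligned}$$
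Let $p_0=\exp(i\int_0^t\lambda\operatorname{Im}X_{11})$, $p_1=p_0X_{11}$ and $p_2=p_0Y_{11}$. For real functions $r_0,r_1,r_2$,
$$\dot p_0=r_0p_0+\lambda p_1,\qquad\dot p_1=r_1p_1+\lambda|X_{21}|^2p_0+\alpha_1|\det X|^2p_2,\qquad\dot p_2=r_2p_2+\alpha_2p_1.$$
The coefficients are real and the off-diagonal ones are nonnegative, so the fundamental matrix has nonnegative entries. The initial values are $1$, $\rho U_{11}$ and $U_{11}/\rho$. Thus $p_0$ and $p_1$ stay in the convex cone spanned by $1$ and $U_{11}$. Their quotient is $X_{11}$. □

### 5.2. Extraction of one source

**Proposition 5.2.** *Let $X_{U^0}$ be a level $k-1$ equilibrium independent of $\xi_k$. Let $V$ solve (3.1) with*
$$V(0)=X_{U^0}+b(\xi_k+e_k\chi_k)A.$$
*There are times $t_b$ such that, as $b\downarrow0$,*
$$\operatorname{dist}_k(V(t_b))\to0,\qquad b^2t_b\to\tau_*:=\frac4{\rho^2\gamma_k\,((\chi_kA)_k[0])^2}.$$
*For each sufficiently small $b>0$, $\operatorname{dist}_k(V(t))\to0$ as $t\to\infty$.*

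*Proof.* The state is diffuse and $k$-symmetric, so the last assertion follows from the first and Lemma 4.3.

We use the coordinates $(Z,U)$ at $\mathcal M_{k-1}$. Let $u$ be the taps of the first row of $\rho U$, indexed by $(j,m)$ with $j\ge k$. Write $u_*=u_{(k,0)}$, and let $u'$ consist of the other taps. Put
$$z(t)=\|Z(t)\|_\infty,\qquad h(t)=b+\sup_{s\le t}\|U(s)-U^0\|_\infty.$$
Then $|u|_2\le Ch$ and $|v_k-u|_2\le Cz$. In Lemma 4.1 we have $w=|v_k|_2$.

**Step 1: the tap equation.** Let $\hat N$ be the lower right block of $N$ corresponding to $U$. Only its first row is nonzero. By (4.2) and Lemma 4.1,
$$\dot Z=\mathcal LZ+O(z^2+w^3),\qquad\dot U=\tfrac\rho2(\hat N-U\hat N^*U)+O(z^2+w^4).$$
As long as $h$ is below a small constant $h_0$, Duhamel's formula gives
$$z(t)\le C(be^{-\kappa t}+h^3).\tag{5.1}$$

Put $\mathcal R=b^2e^{-2\kappa t}+h^4$. By Lemma 3.1, the first row of $\hat N$ has taps $\gamma_ju_a^3$, up to $O(\mathcal R)$ in $\ell^1$. Since $iU^0$ has the same law as $U^0$, the $\xi$-average of $U^0\hat N^*U^0$ is zero. Consequently, with $\Gamma_j=\rho^2\gamma_j/2$,
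$$\dot u_a=\Gamma_ju_a^3+O(\mathcal R)\ \text{ in }\ell^2,\qquad\|\dot U\|_\infty\le C(|u|_2^3+\mathcal R).\tag{5.2}$$
If $\hat K$ is the corresponding block of $(\xi_k+e_k\chi_k)A$, then
$$U(0)=U^0+\tfrac b{2\rho}(\hat K-U^0\hat K^*U^0)+O(b^2).$$
Averaging gives $u(0)=b\zeta(0)+O(b^2)$, where $\zeta_{(j,m)}(0)=\frac12(\chi_kA)_j[m]$.

The limiting system $d\zeta_a/d\tau=\Gamma_j\zeta_a^3$ is the largest-tap competition familiar from kurtosis methods [17]. Its solution is
$$\zeta_a(\tau)=\zeta_a(0)\big(1-2\Gamma_j\zeta_a(0)^2\tau\big)^{-1/2}.$$
By (2.2), the coordinate $(k,0)$ tends to $+\infty$ at $\tau_*$, while the others stay bounded in $\ell^2$.

Fix $\tau_1<\tau_*$. While $h=O(b)$ on $[0,\tau_1/b^2]$, we have $\int\mathcal R=O(b^2)$. Then (5.2) gives $u(t)/b-\zeta(b^2t)\to0$ uniformly and $h\le Cb+C\int|u|_2^3$. By continuity, the bound $h=O(b)$ holds on the whole interval. It follows that, for each large $\Lambda$ and all sufficiently small $b$, there is $t_1\in[c/b^2,\tau_*/b^2]$ with $u_*(t_1)=\Lambda b$ and
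$$h\le C_1u_*,\qquad|u'|_2\le C_1b,\qquad\int_0^tu_*^3\le C_1u_*(t)\qquad(0\le t\le t_1).\tag{5.3}$$
Here $C_1$ does not depend on $\Lambda$.

**Step 2: a comparison state.** Let $\tilde N(t)$ be the diagonal matrix with entries $N_{ll}[0]$ for $l<k$, then $\lambda=\max(N_{kk}[0],0)$, and then zeros. Let $\tilde V$ solve the particle equation with drive $(\alpha(t),\tilde N(t))$ and initial value $X_{U^0}$. Put $\Delta=\|V-\tilde V\|_\infty$.

The state $\tilde V$ is block diagonal. Its first $k-1$ diagonal entries are positive and depend only on time. Its lower block is covered by Lemma 5.1. The law of that block is independent of $\omega$ and is invariant under $1\oplus U(d-k)$ on both sides. Hence the only nonzero taps of $\tilde V$ are at lag zero in the diagonal positions $l\le k$. The same symmetry applies to its coordinate $\tilde U$. Thus the remaining taps of $V$, and $u'$ while the coordinates apply, are $O(\Delta)$ in $\ell^2$. By Lemma 3.1(ii),
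$$\|N-\tilde N\|_\infty\le C\Delta^3\quad\text{whenever }N_{kk}[0]\ge0.\tag{5.4}$$

Write $\beta_k=v_{k,(k,0)}=u_*+O(z)$. While $h\le h_0$, the number $N_{kk}[0]$ has the sign of $\beta_k$. So (5.1) and (5.3) give, for small $b$,
$$\|N-\tilde N\|_\infty\le Cb^3\quad\text{on }[0,t_1],\tag{5.5}$$
with $C$ independent of $\Lambda$.

We claim that, while $h\le h_0$ and $\int_0^t(z+h^3)\le1$,
$$\Delta(t)\le C_2\Big(b+\int_0^t\|N-\tilde N\|_\infty\Big).\tag{5.6}$$
By (4.2) and (4.3), the particle equation has the form $\dot Z=\mathcal L_0Z+\Phi_1$, $\dot U=\Phi_2$. The $\Phi_i$ are smooth and are $O(|Z|^2+|D-D^0|)$. Their derivatives in $(Z,U)$ are therefore $O(|Z|+|D-D^0|)$.

Both drives are within $C(z+h^3)$ of $D^0$. Since $\mathcal L_0$ is negative definite and $\tilde Z(0)=0$, the norm $\|\tilde Z\|_\infty$ stays small and has a bounded time integral. Now subtract the two equations. The term $\mathcal L_0$ is dissipative, and the remaining Lipschitz constant has a bounded time integral. Gronwall's inequality gives (5.6).

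**Step 3: growth to a fixed size.** Continue from $t_1$ under the provisional bounds
$$\Lambda b\le u_*\le\delta_0,\qquad h\le C_3u_*,\qquad\Delta\le C_4b.$$
We choose the constants in the order $C_3,\delta_0,C_4,\Lambda$, and then take $b$ small.

For large $\Lambda$ we have $|u'|_2\le u_*$. Since $t\ge c/b^2$, we also have $\mathcal R\le2C_3^4u_*^4$. If $C_3^4\delta_0$ is small, (5.2) gives
$$\dot u_*\ge\tfrac12\Gamma_ku_*^3,\qquad\|\dot U\|_\infty\le Cu_*^3.\tag{5.7}$$
Hence $h\le(C_1+C)u_*$, which improves the provisional bound if $C_3$ is large. This phase lasts at most $(\Gamma_k\Lambda^2b^2)^{-1}$. During it, $\beta_k>0$ by (5.1), $h\le h_0$, and
$$\int_0^t(z+h^3)\le C(b+C_3^3\delta_0)\le1.$$
By (5.4)–(5.6),
$$\Delta\le Cb+CC_4^3b/\Lambda^2\le\tfrac12C_4b$$
for suitable $C_4$ and $\Lambda$.

Thus $u_*$ first reaches $\delta_0$ at a time $t_2$ with $\Delta(t_2)\le C_4b$. The number $\delta_0$ does not depend on $\Lambda$, and $\Lambda$ can be arbitrarily large. Therefore $b^2t_2\to\tau_*$.

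By (5.7), the passage from $\delta_0/2$ to $\delta_0$ takes time at most $4/(\Gamma_k\delta_0^2)$. Since $|\dot u_*|\le C\|G\|_2$, the Cauchy–Schwarz inequality shows that $J$ gains at least $c\delta_0^4$ during it. Also $J(V(0))=J_{k-1}+O(b)$. Hence
$$J(V(t))\ge J_{k-1}+c_0\qquad(t\ge t_2),\tag{5.8}$$
with $c_0>0$ independent of $b$.

**Step 4: arrival at level $k$.** Put $H=\sqrt{\log(1/b)}$. On $[t_2,t_2+H]$, as long as $N_{kk}[0]\ge0$, (5.4) and Gronwall's inequality give $\Delta\le Cbe^{CH}=o(1)$.

The function $\log\beta-EF(\beta s_l)$ has its global maximum on $(0,\infty)$ at $c_l$, and $\psi(0,q)$ has its global maximum at $\rho^2$. The form of $\tilde V$ and (3.3) therefore give
$$J(V)\le J_{k-1}+C|\beta_k|+o(1).$$
By (5.8), $\beta_k$ stays above a positive constant. Lemma 3.1(iv), (A4) and compactness now give
$$N_{kk}[0]=B_k\big(\beta_k,(q_k-\beta_k^2)^{1/2}\big)+o(1)\ge\lambda_0>0.$$
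So these estimates persist on the whole interval.

Choose $t_b\in[t_2,t_2+H]$ with $\|G(t_b)\|_2^2\le C/H$. Along any sequence $b\to0$, pass to a subsequence on which $(\alpha,\tilde N)(t_b)$ converges. The lower block of $\tilde V(t_b)$ then approaches, in probability, the solutions of
$$(\alpha X-\lambda e_1e_1^T)X^*=I,\qquad\alpha=\operatorname{diag}(\alpha_1,\alpha_2,\dots,\alpha_2),\quad\lambda>0.$$
Rows $l\ge2$ of this equation say that $X_l$ has length $\alpha_2^{-1/2}$ and is orthogonal to all other rows. The first row then gives $X_{l1}=0$. Hence $X=a_\pm\oplus\alpha_2^{-1/2}U'$, where $U'$ is unitary and $a_+>0>a_-$ are the roots of $\alpha_1a^2-\lambda a=1$.

The argument of $U^0_{11}$ is uniformly distributed. By Lemma 5.1, the probability that $X_{11}$ lies within $\epsilon$ of $a_-$ is $O(\epsilon)$, uniformly in $b$. Only $a_+$ survives in the limit.

Thus $V(t_b)$ approaches in $L^2$ a set $\operatorname{diag}(a_1,\dots,a_k)\oplus\rho'U(d-k)$ with positive constants. Since $\|G(t_b)\|_2\to0$, (3.2) gives $a_l=c_l$, and $\rho'=\rho$ if $k<d$. Therefore $\operatorname{dist}_k(V(t_b))\to0$. □

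### 5.3. Proofs of the theorems

*Proof of Theorem 2.1.* Take $b_*$ small enough for the bounds following (3.4), and for Proposition 5.2 with every $k$. Fix $b_1,\dots,b_d\le b_*$.

We choose tolerances backwards, starting from $\epsilon_d=\eta_*$. Given $\epsilon_k$, let $\eta_k$ be supplied by Lemma 4.2. Let $T_k$ be a time at which the solution of Proposition 5.2, with $b=b_k$, has $\operatorname{dist}_k\le\eta_k/2$. This time does not depend on the chosen level $k-1$ equilibrium, because all of them have the same laws. Put $\epsilon_{k-1}=e^{-CT_k}\eta_k/2$, with $C$ from Lemma 3.2. Finally, Lemma 4.3 gives a time $T_0$ after which the unkicked solution from $\xi_0A$ has $\operatorname{dist}_0\le\epsilon_0$. Set $T_*=1+\max_kT_k$.

Let $T\ge T_*$ and consider (3.4). We show by induction that $V(kT-)$ is diffuse, is $(k-1)$-symmetric, and has $\operatorname{dist}_{k-1}\le\epsilon_{k-1}$. This holds for $k=1$.

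Assume it for $k$. The nearest point of $\mathcal M_{k-1}$ to $V(kT-)$ is given by the unitary polar factor of its lower block, which is invertible almost everywhere. This projection is a level $k-1$ equilibrium independent of $\xi_k$. Apply the same kick to both states. Lemma 3.2 gives $\operatorname{dist}_k(V(kT+T_k))\le\eta_k$. After the kick, $V$ is diffuse and $k$-symmetric. Lemma 4.2 therefore keeps $\operatorname{dist}_k\le\epsilon_k$ until the next kick, which completes the induction.

After the last kick, Lemma 4.3 gives $V(t)\to S=\operatorname{diag}(c_1,\dots,c_d)$ in $L^2$. Given $\delta$, take $\eta$ from Lemma 4.2 with $k=d$ and $\epsilon=\delta/\|A^{-1}\|_\infty$. Choose $t_\delta>dT$ with $\|V(t_\delta)-S\|_2\le\eta/2$. By Lemma 3.3, $\|V^n(t_\delta)-S\|_2\le\eta$ with probability at least $1-C/n$. Every state is $d$-symmetric, so Lemma 4.2 applies to $V^n$. Since $W-W_*=(V^n-S)A^{-1}$, the theorem follows. □

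*Proof of Theorem 2.2.* The truncated filter $W^{(L)}$ satisfies
$$\|W^{(L)}-W_*\|_\infty\le\sqrt{2L+1}\,\|W-W_*\|_2+\sum_{|m|>L}|W_*[m]|.$$
Choose $L$ large, then $\delta$ small, and put $t_L=t_\delta$. On the event of Theorem 2.1, $W^{(L)}A$ is uniformly as close to $S$ as we wish. For $k=d$, Lemma 4.1 and (4.2) give $\dot Z=\mathcal LZ+O(\|Z\|_\infty^2)$. Small solutions of this equation decay exponentially in $L^\infty$. □

**Remark 5.3.** The flow (2.1) is a limit of recursions driven by data. Take $W_{i+1}=W_i+\nu(I-\hat R_i)W_i$, with the same initial filter and with the kicks at steps $\lfloor kT/\nu\rfloor$, where
$$\hat R_i[m]=(1-|m|/L)_+\,\frac1{p_0}\sum_{p=1}^{p_0}f(y(p))y(p-m)^T,\qquad y=W_ix.$$
Fix the perturbations and a time $t>dT$. For fixed $\nu$ and $L$, the first $\lfloor t/\nu\rfloor$ iterates lie in a finite-dimensional space. As $p_0\to\infty$, the uniform ergodic theorem replaces $\hat R_i$ by the Fejér mean of $R(W_i)$. Fejér means contract $L^\infty$ and converge in $L^2$, so letting $L\to\infty$ gives Euler's scheme for (2.1). This scheme converges as $\nu\to0$. With the limits in this order, $W_{\lfloor t/\nu\rfloor}\to W(t)$ in $L^2$ almost surely.

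## 6. Examples of admissible sources and nonlinearities

We assume (A2) and (A3) and verify (A4). The condition concerns each source separately, so the sources may have different laws.

**Example 1.** Let $f''<0$ on $(0,\infty)$, as for $\tanh$ and the logistic nonlinearity of [2]. Let $s=\sqrt Y g'$, where $g'$ is standard Gaussian and $Y\ge0$ is independent of it and nonconstant. This includes Laplace, logistic and Bernoulli–Gaussian sources. The function $h(t)=Ef'(\sqrt tg)$ is strictly decreasing. Gaussian integration by parts gives
$$B(\beta,\sigma)=-\beta\operatorname{Cov}\big(Y,h(\beta^2Y+\sigma^2)\big)>0.$$
Also $Es^4-3=3\operatorname{Var}Y>0$ and $Ef'''(\rho g)=\rho^{-1}E[gf''(\rho g)]<0$. Hence $\gamma>0$.

**Example 2.** Let $s$ be non-Gaussian with density $p$. Following [16], which builds on [4], call it strongly super-Gaussian if $p(\sqrt t)$ is log-convex in $t$, and strongly sub-Gaussian if $p(\sqrt t)$ is log-concave. In the first case take $f''<0$ on $(0,\infty)$. In the second assume $p(0)>0$ and take $f''>0$ there, for instance $f(u)=u-\tanh u$. The Stein kernel
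$$\tau(s)=\frac12\int_0^\infty\frac{p(\sqrt{s^2+t})}{p(s)}\,dt$$
satisfies $E[s\varphi(s)]=E[\tau(s)\varphi'(s)]$. It is nonconstant. As a function of $|s|$, it is nondecreasing in the first case and nonincreasing in the second.

Put $h(s)=E_gf'(\beta s+\sigma g)$. This function is even. Pairing the arguments $u$ and $-u$ of $f''$ shows that $h'$ has the sign of $f''$ on $(0,\infty)$. We have
$$B(\beta,\sigma)=-\beta\operatorname{Cov}(\tau(s),h(s)),\qquad Es^4-3=3\operatorname{Cov}(\tau(s),s^2).$$
Chebyshev's covariance inequality gives (A4) in both cases.

**Example 3.** For $f(u)=u^3$, direct calculation gives $B(\beta,\sigma)=(3-Es^4)\beta^3$ and $\gamma=3-Es^4$. So (A4) holds exactly when every source has negative kurtosis. This includes the uniform sources used in [11].

## Conclusions

Under (A1)–(A4), a scrambling filter followed by $d$ small, widely spaced kicks leads the averaged convolutive infomax rule to separation with high probability. The convergence is in mean square to any prescribed accuracy. If the inverse channel has summable taps, one truncation makes it uniform and exponential. In the mean field limit, a kick of size $b$ extracts a source in time of order $b^{-2}$, and (2.2) predicts which source and which delay. Instantaneous mixtures are included as the case of constant $A$, provided the demixer is allowed to be a filter.

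The initial perturbation is not small, and the proof gives no useful bound on the number of bands. It remains open whether scrambling alone suffices, and whether filter lengths and sample sizes polynomial in the channel parameters are enough.
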